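# LEARNING TO REACH GOALS IN STOCHASTIC ENVIRONMENTS BY REWEIGHTED SELF-IMITATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goal-conditioned supervised learning (GCSL) treats each rollout as a demonstration for the goal it happened to reach. It can therefore learn when intended successes are astronomically rare, but in stochastic environments it imitates luck. Training only on intended successes removes this bias and discards almost all of the data. We show that one reweighting avoids both problems. Each rollout is weighted by a small power of its novelty, computed from the likelihoods of two cloned policies, and both policies are refit by maximum likelihood. In every finite stochastic environment, an exact round of this procedure reduces the imitation loss on the demonstrations of any expert that is still ahead of it, although these demonstrations are never observed. If all goals can be reached with certainty, an arbitrarily small power removes the bias entirely. In general, repeatedly doubling the power gives a near-optimal policy. With $N$ equally likely goals, the number of rounds grows as $\log\log N$, and the effective fraction of data used in each round has a lower bound independent of $N$. We bound the effect of learning errors and extend the result to arbitrary multi-task rewards. For a family of stochastic problems with exponentially many goals, we prove polynomial sample complexity with no assumption on the learner's errors. This family includes problems on which GCSL succeeds with exponentially small probability.

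## 1 INTRODUCTION

Cloning an expert is among the simplest ways to train a controller. In *Learning to Reach Goals Without Reinforcement Learning*, Ghosh et al. (2019) proposed to do it without the expert. Their algorithm, GCSL, relabels the agent's own trajectories with the goals they achieved and clones them. The aim was a convergent method that uses only supervised learning and is unaffected by the rarity of success.

With deterministic dynamics, this works because actions that reached a goal once will reach it again. With stochastic dynamics, a relabeled trajectory may record a lucky accident, and iterating GCSL need not correct the error. The standard repair is to keep only the episodes that reached their commanded goal. With $N$ goals, an untrained agent may then keep one episode in $N$, and $N$ is often exponential in the size of the problem. Can an agent use its accidental successes and still converge to an optimal policy?

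We show that it can. Ghosh et al. close their paper by suggesting that rollouts be reweighted by novelty in order to improve exploration. A suitable form of this reweighting also removes hindsight bias. We clone the data twice, once with the hindsight goal and once without it. The ratio of the two likelihoods measures how much the outcome reveals about the agent's actions. It is large for a rare outcome that the agent caused, and it gives no credit for an outcome unrelated to the actions. We weight each rollout by a power $\alpha$ of this ratio, adjusted for the probability of the goal. At $\alpha=0$ the policy is trained with the GCSL loss, and at $\alpha=1$ it is trained on intended successes.

Our main contribution is a global convergence theory for this whole range, in arbitrary finite stochastic environments. It rests on one inequality (Theorem 4.2): an exact round of self-imitation decreases the cloning loss on an unseen expert's demonstrations by at least the logarithm of the gap to that expert. Since the loss starts at $T\log|\mathcal A|$ and is nonnegative, the gap must close. The inequality holds uniformly in $\alpha$, so the agent can pass from hindsight imitation to exact optimization while always having enough data (Theorem 4.3). Section 5 gives a complete finite-sample instance.

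## 2 RELATED WORK

Hindsight relabeling goes back to Kaelbling (1993) and Andrychowicz et al. (2017). Ghosh et al. (2019, Lemma B.1) prove that GCSL reaches its goals if the dynamics are deterministic and the policy is fit uniformly well. Failures under stochastic dynamics were shown by Paster et al. (2022), Štrupl et al. (2022) and Brandfonbrener et al. (2022). Štrupl et al. (2025) prove stability results near deterministic dynamics. Eysenbach et al. (2022) obtain a convergent variant, whose guarantee permits relabeling only when the policies for the two goals give the trajectory nearly equal probability. Our results need neither restriction.

The endpoint $\alpha=1$ is reward-weighted regression, also called success conditioning (Dayan & Hinton, 1997; Peters & Schaal, 2007). Its convergence has been studied directly (Russo, 2026; Brun & Sun, 2026), and we claim no novelty for that case. Hindsight policy gradients (Rauber et al., 2019) and hindsight EM (Tang & Kucukelbir, 2021) connect relabeling to importance sampling and EM. Blier & Ollivier (2021) give unbiased methods based on value functions.

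As $\alpha\to0$, our objective becomes a form of variational empowerment (Mohamed & Rezende, 2015; Gregor et al., 2016), whose relation to goal reaching is discussed by Choi et al. (2021). In generative modeling, the analogous objective is the Rényi bound (Li & Turner, 2016). Training two models with common square-root weights is due to Bornschein et al. (2016), and moving along a geometric path of distributions is familiar from Neal (2001).

Our telescoping argument follows the pattern of Arimoto (1972) and Csiszár & Tusnády (1984). Naiss & Permuter (2013) extend the Blahut–Arimoto algorithm to channels with feedback, using a backward computation on a known channel. Here the dynamics are unknown, and every update is behavioral cloning. The notion of transfer error comes from Agarwal et al. (2021).

## 3 PRELIMINARIES

**Goal reaching.** States, actions and goals form finite sets, with $A=|\mathcal A|\ge2$. A trajectory is $\tau=(s_0,a_0,\dots,s_T)$, and $h_t=(s_0,a_0,\dots,s_t)$ is its history at time $t$. The environment contributes the factor
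$$P(\tau)=\rho(s_0)\prod_{t<T}\mathcal T(s_{t+1}\mid h_t,a_t).$$
The dynamics may depend on the history, so partial observability is allowed. We call $\tau$ *feasible* if $P(\tau)>0$. Sums over $\tau$ range over feasible trajectories.

Each trajectory achieves a goal $\mathcal G(\tau)$, usually its final state. Commands are drawn from a known distribution $p$, and $N\ge2$ satisfies $p(g)\ge1/N$ for every goal. For a policy $\pi(a\mid h,g)$, write
$$\pi(\tau\mid g)=\prod_{t<T}\pi(a_t\mid h_t,g),\qquad \pi(\tau)=\pi(\tau\mid\mathcal G(\tau)),\qquad p(\tau)=p(\mathcal G(\tau)).$$
The probability of reaching the commanded goal is
$$J(\pi)=\sum_\tau P(\tau)p(\tau)\pi(\tau),\qquad J^*=\max_\pi J(\pi).$$

**Imitation learning.** We also use a *behavior policy* $\beta(a\mid h)$, which receives no goal, and write $\beta(\tau)=\prod_t\beta(a_t\mid h_t)$. Learned policies are assumed to satisfy $\beta(\tau),\pi(\tau)>0$ for feasible $\tau$.

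Given a distribution $\nu$ over trajectories, unrestricted maximum likelihood returns the *exact fits*
$$\beta^\nu(a\mid h)=\nu(a_t=a\mid h_t=h),\qquad \pi^\nu(a\mid h,g)=\nu(a_t=a\mid h_t=h,\ \mathcal G=g).$$
We take these to be uniform where the conditioning event has probability zero. The second is the GCSL update with a history-dependent policy.

**Experts.** An *expert* is any policy $\pi^\circ$ with $J^\circ=J(\pi^\circ)>0$. Its successful demonstrations have distribution
$$\nu^\circ(\tau)=P(\tau)p(\tau)\pi^\circ(\tau)/J^\circ.$$
Experts appear only in the analysis.

## 4 LEARNING GOAL-CONDITIONED POLICIES WITH REWEIGHTED SELF-IMITATION

### 4.1 GOAL REACHING VIA TEMPERED IMITATION LEARNING

Define the *novelty* of a trajectory by
$$w(\tau)=\frac{p(\tau)\pi(\tau)}{\beta(\tau)}.$$
It is computed from the two policies, with no model of the dynamics. To see why it measures novelty, suppose that the dynamics and initial state are deterministic and that $\pi$ is the hindsight fit to rollouts of $\beta$. Then $w$ is the desired frequency of the achieved goal divided by its actual frequency.

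For $0<\alpha\le1$, define the objective, training distribution and imitation loss by
$$\Phi_\alpha(\beta,\pi)=\mathbb E_{\tau\sim\beta}[w(\tau)^\alpha],\qquad \nu(\tau)=\frac{P(\tau)\beta(\tau)w(\tau)^\alpha}{\Phi_\alpha(\beta,\pi)}, \tag{1}$$
$$\ell(\tau;\beta,\pi)=-(1-\alpha)\log\beta(\tau)-\alpha\log\pi(\tau).$$
A *round* fits both policies to $\nu$. Algorithm 1 runs these rounds in phases, doubling $\alpha$ between phases.

---

**Algorithm 1** Tempered GCSL, with parameters $K,K',n,B$

1. Initialize $\beta$ and $\pi$ uniformly. Set $j=\max\{1,\lceil\log_2\log N\rceil\}$.
2. For $\alpha=2^{-j},\dots,\frac14,\frac12,1$, repeat the following $K$ times ($K'$ times when $\alpha=1$):
   - Collect $n$ trajectories. If $\alpha\le\frac12$, run $\beta$ and keep each rollout with probability $\min\{1,w^\alpha/B\}$. If $\alpha=1$, run $\pi$ with $g\sim p$ and keep the successes.
   - Relabel each trajectory with $\mathcal G(\tau)$.
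   - Refit $\pi$ by maximum likelihood with these labels, and $\beta$ without them.
3. Return the policy that, at the start of an episode, picks uniformly among the $K'$ policies that collected data in the last phase.

---

The cap $B$ lets us treat the learner as an ordinary unweighted one. Lemma 4.4 bounds its effect.

### 4.2 CONVERGENCE GUARANTEES

We first record that the objective bounds the success probability from below, and that progress on the supervised loss improves it. This is the usual EM argument, and it holds for any policy classes. Proofs for this section are in Appendix A.

**Theorem 4.1.** *For $0<\alpha\le\alpha'\le1$,*
$$\Phi_\alpha(\beta,\pi)^{1/\alpha}\le\Phi_{\alpha'}(\beta,\pi)^{1/\alpha'}\le\Phi_1(\beta,\pi)=J(\pi).$$
*If $\nu$ is given by (1), then every pair $(\beta',\pi')$ satisfies*
$$\log\Phi_\alpha(\beta',\pi')\ge\log\Phi_\alpha(\beta,\pi)+\mathbb E_\nu[\ell(\tau;\beta,\pi)-\ell(\tau;\beta',\pi')].$$

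Monotone improvement alone would allow poor limits. Our central result rules them out.

**Theorem 4.2 (Self-imitation imitates every better expert).** *In every environment, for every $\alpha\in(0,1]$, every pair $(\beta,\pi)$ with training distribution $\nu$, and every expert,*
$$\mathbb E_{\nu^\circ}[\ell(\tau;\beta,\pi)]-\mathbb E_{\nu^\circ}[\ell(\tau;\beta^\nu,\pi^\nu)]\ \ge\ \log\frac{J^\circ}{\Phi_\alpha(\beta,\pi)}. \tag{2}$$
*Consequently, $k$ exact rounds at a fixed $\alpha$, started from uniform policies, give*
$$J(\pi_k)\ge(J^*)^{1/\alpha}\exp\left(-\frac{T\log A}{\alpha k}\right). \tag{3}$$

If some policy reaches every goal with certainty, then (3) gives $J(\pi_k)\to1$ for every $\alpha>0$. The transitions along the way can be arbitrarily noisy, and the rate depends on neither the number of states nor the number of goals.

### 4.3 OPTIMALITY WITH INEXACT LEARNING

When $J^*<1$, the bound (3) calls for a large $\alpha$. Starting with a large $\alpha$, however, can make $\Phi_\alpha$ exponentially small. The doubling schedule resolves this. Doubling $\alpha$ at worst squares the objective, and Theorem 4.2 then restores it to the order of $J^\circ$ before the next doubling.

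For a round that outputs $(\beta',\pi')$, define
$$e(\tau)=\ell(\tau;\beta',\pi')-\ell(\tau;\beta^\nu,\pi^\nu).$$
Its *training error* is $\mathbb E_\nu[e]$, and its *transfer error* is $\mathbb E_{\nu^\circ}[e]$. These include all sampling, approximation and optimization errors.

**Theorem 4.3.** *Fix any environment and expert. Suppose that every pair in Algorithm 1 satisfies $\beta(\tau),\pi(\tau)\ge\exp(-\Lambda)$ for feasible $\tau$. Set $K=\lceil\Lambda\rceil$, and suppose that all training and transfer errors are at most $\varepsilon\le1/(K+1)$. Then:*

*(a) The returned policy has success probability at least*
$$J^\circ\exp(-\Lambda/K'-\varepsilon).$$

*(b) Every round begins with $\Phi_\alpha\ge\exp(-5)(J^\circ)^2$. For a given round, this requires the error bounds only in earlier rounds.*

*The total number of rounds is $R=jK+K'$, where $j=\max\{1,\lceil\log_2\log N\rceil\}$.*

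Part (b) is what makes the training data affordable.

**Lemma 4.4.** *Suppose that $\Phi_\alpha\ge\phi$ and $B\ge1/\phi$. If $\alpha\le\frac12$, the effective sample fraction satisfies*
$$\frac{(\mathbb E_\beta w^\alpha)^2}{\mathbb E_\beta w^{2\alpha}}\ge\phi^2.$$
*Each rollout is kept with probability at least $3\phi/(4B)$, and a kept rollout is within total variation $1/(4B\phi)$ of $\nu$. If $\alpha=1$, each rollout is kept with probability at least $\phi$, and a kept rollout has law $\nu$.*

In particular, the cost of producing a training set does not depend on $N$. The error assumption holds in each of the following situations.

**Uniformly accurate fits.** Suppose that the fitted action probabilities are within $\eta$ of the exact fits, as in Lemma B.1 of Ghosh et al. Replace each probability $x$ by $(x+\eta)/(1+A\eta)$. Then $e(\tau)\le TA\eta$ for all feasible $\tau$, and we may take $\Lambda=T\log(A+1/\eta)$. If $(K+1)TA\eta\le1$ and $K'\ge\Lambda/(TA\eta)$, the success probability is at least
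$$(1-2TA\eta)J^*.$$
That lemma gives GCSL the bound $1-T\eta$ under deterministic dynamics. The bound above holds under arbitrary dynamics.

**Light-tailed errors.** Suppose that $\mathbb E_\nu\exp(e/\sigma)\le2$ on the training distribution. By (1), $\nu^\circ/\nu\le\exp(\Lambda)/J^\circ$. Jensen's inequality then bounds both errors by $\sigma(\Lambda+\log(2/J^\circ))$.

### 4.4 TASKS OTHER THAN GOALS

The premise of hindsight learning is that every trajectory is useful for some task. It is all that our proof needs. Let $g$ index finitely many tasks with known rewards $r(\tau,g)\in[0,1]$, let $J$ be the expected reward, and assume that
$$\mathbb E_{g\sim p}[r(\tau,g)]\ge1/N\quad\text{for every feasible }\tau.$$

Introduce a relabeler $q(g\mid\tau)$, supported on the tasks with $p(g)r(\tau,g)>0$. Relabeling by such a posterior is related to the method of Eysenbach et al. (2020). Initialize $q\propto pr$, label each rollout of $\beta$ with $g\sim q$, and use
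$$w(\tau,g)=\frac{p(g)r(\tau,g)\pi(\tau\mid g)}{\beta(\tau)q(g\mid\tau)}.$$
Refit $q$ by maximum likelihood along with the policies. In the last phase, keep a rollout with probability $r(\tau,g)$ and retain its commanded label.

**Corollary 4.5.** *Theorem 4.1, inequality (2), Theorem 4.3 and Lemma 4.4 hold for this algorithm, with $\beta(\tau)$, $p(\tau)$ and $\pi(\tau)$ replaced by $\beta(\tau)q(g\mid\tau)$, $p(g)r(\tau,g)$ and $\pi(\tau\mid g)$.*

## 5 FINITE-SAMPLE ANALYSIS

We now address three questions.

1. Can a concrete learner meet the error conditions when there are exponentially many goals?
2. Do GCSL and learning from successes fail on such problems?
3. Can the transfer condition be dropped in general?

Proofs for this section are in Appendix B.

### 5.1 EXPONENTIALLY MANY GOALS

Consider an unknown, possibly time-varying Markov environment with $S$ states, a fixed initial state and horizon $T=mL$. Divide the episode into $m$ stages of $L$ steps. Each stage ends at a *waypoint* $y_i=s_{iL}$ in a known set $\mathcal Y$, with $|\mathcal Y|\ge2$. A goal specifies all the waypoints, and $p$ is uniform on $\mathcal Y^m$. Recording the waypoints in the state makes this a final-state problem with $N=|\mathcal Y|^m$ goals. Placing $m$ objects in turn, with success only if all are correctly placed, is a special case.

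Assume that in each stage, from each possible starting state, each waypoint can be reached with probability at least $\frac12$ by some policy. The dynamics are otherwise arbitrary.

We use a counting learner. The *context* of $\beta$ is the time and the history within the current stage. The context of $\pi$ also includes the commanded waypoint for that stage. The learner computes the empirical action frequency $x$ in each context, using $1/A$ for unseen contexts, and outputs $(x+\eta)/(1+A\eta)$.

**Theorem 5.1.** *Fix $L$. Given $\xi,\delta\in(0,1)$ and $0<\theta\le J^*$, Algorithm 1 with this learner and suitable parameters returns, with probability at least $1-\delta$, a policy with success probability at least $(1-\xi)J^*$. Its episode count and running time are polynomial in $m,S,A,1/\theta,1/\xi$ and $1/\delta$.*

The stage structure enters only through the policy class. The algorithm gives one weight to each whole episode and never receives a reward for an individual waypoint.

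### 5.2 COMPARISON WITH GCSL AND LEARNING FROM SUCCESSES

Take $L=1$ and $\mathcal Y=\{0,1\}$. At each step, one action produces $0$, one produces $1$, and one tosses a fair coin. The names of the three actions are permuted independently and uniformly at each step, once and for all. Here $J^*=1$, and Theorem 5.1 applies.

**Proposition 5.2.** *In this environment:*

*(a) Starting from the uniform policy, every iterate of GCSL with unlimited data and exact fits has success probability $(5/6)^m$, with or without replay.*

*(b) Any method that observes outcomes only through the success indicator has expected success probability at most $(n+1)2^{-m}$ after $n$ episodes.*

This example also shows that a large effective sample size is not enough. Adding a constant to the success reward retains the data, but with overwhelming probability it gives every episode the same weight. A power of $w$ instead *factors over the stages*. Each stage then has its own visible effect on the weights, and the exact fits remain in the small policy class.

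### 5.3 THE NEED FOR A TRANSFER CONDITION

Under deterministic dynamics and a fixed initial state, every goal reached in the data comes with a way to reach it again. Under stochastic dynamics, even perfect coverage of the goals can be uninformative.

**Proposition 5.3.** *There is a family of environments with $A=2$, $T=2m$ and $J^*=1$, in which the uniform policy achieves exactly the goal distribution $p$, such that every algorithm using $n$ episodes has success probability at most $(n+2)2^{-m}$ on average over the family.*

Thus any efficient guarantee needs some condition that connects the agent's experience to successful behavior.

## 6 DISCUSSION AND FUTURE WORK

Hindsight bias can be removed using only behavioral cloning and one scalar weight per rollout. For any policy classes, lowering the supervised loss raises a true lower bound on success. With accurate fits, the method approaches the optimum in every finite stochastic environment, and the rarity of initial success enters the number of rounds only through $\log\log N$.

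The results have limits. The general guarantee assumes small transfer error, and we verify this from finite samples only for the staged environments of Section 5. Those environments could also be solved by a method designed around their structure. The data requirement is polynomial in $1/J^*$, and the exact fits generally depend on the history. We report no experiments. It remains open whether Markov behavior policies suffice, and how the doubling schedule should be adapted to continuous goals.

## A PROOFS FOR SECTION 4

Definition (1) can be rewritten as
$$\log\nu(\tau)=\log P(\tau)+\alpha\log p(\tau)-\ell(\tau;\beta,\pi)-\log\Phi_\alpha(\beta,\pi). \tag{4}$$
The distribution $\nu$ is positive on all feasible trajectories, so its exact fits are positive on them too.

### A.1 PROOF OF THEOREM 4.1

We have $\mathbb E_\beta w=J(\pi)$. The first claim is therefore the monotonicity of $(\mathbb E_\beta w^\alpha)^{1/\alpha}$ in $\alpha$. For the second, (4) gives
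$$\frac{\Phi_\alpha(\beta',\pi')}{\Phi_\alpha(\beta,\pi)}=\mathbb E_\nu\exp\big(\ell(\tau;\beta,\pi)-\ell(\tau;\beta',\pi')\big).$$
Take logarithms and apply Jensen's inequality. □

### A.2 PROOF OF THEOREM 4.2

Reweighting distorts the transitions as well as the actions. We regard the distorted transitions as fictitious environments and run the expert in them.

Define
$$\widetilde P(\tau)=\nu(s_0)\prod_{t<T}\nu(s_{t+1}\mid h_t,a_t).$$
For each goal with $\nu(g):=\nu(\mathcal G=g)>0$, define
$$\widetilde P_g(\tau)=\nu(s_0\mid\mathcal G=g)\prod_{t<T}\nu(s_{t+1}\mid h_t,a_t,\mathcal G=g).$$
Complete the conditional distributions arbitrarily on null events. These are valid history-dependent environments. For feasible $\tau$ with $\mathcal G(\tau)=g$, the chain rule gives two factorizations:
$$\nu(\tau)=\widetilde P(\tau)\beta^\nu(\tau)=\nu(g)\widetilde P_g(\tau)\pi^\nu(\tau). \tag{5}$$

The first factorization yields
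$$\mathbb E_{\nu^\circ}\left[\frac{\nu}{P\beta^\nu}\right]=\frac1{J^\circ}\sum_\tau\widetilde P(\tau)p(\tau)\pi^\circ(\tau)\le\frac1{J^\circ}, \tag{6}$$
because the sum is at most the expert's success probability in $\widetilde P$. The second yields
$$\mathbb E_{\nu^\circ}\left[\frac{\nu}{Pp\,\pi^\nu}\right]=\frac1{J^\circ}\sum_g\nu(g)\sum_{\tau:\mathcal G(\tau)=g}\widetilde P_g(\tau)\pi^\circ(\tau\mid g)\le\frac1{J^\circ}, \tag{7}$$
because each inner sum is the probability of an event when $\pi^\circ(\cdot\mid\cdot,g)$ runs in $\widetilde P_g$.

Apply Jensen's inequality to the logarithms of (6) and (7), and add the results with weights $1-\alpha$ and $\alpha$:
$$\mathbb E_{\nu^\circ}\big[\log\nu-\log P-\alpha\log p+\ell(\tau;\beta^\nu,\pi^\nu)\big]\le-\log J^\circ.$$
Substituting (4) proves (2).

For (3), take an optimal expert and let $\Phi^{(i)}$ be the objective after $i$ rounds. The loss is nonnegative and initially equals $T\log A$. Summing (2) gives
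$$\sum_{i=0}^{k-1}\log\frac{J^*}{\Phi^{(i)}}\le T\log A.$$
Exact fits minimize $\mathbb E_\nu\ell$, so $\Phi^{(i)}$ is nondecreasing by Theorem 4.1. Hence $\Phi^{(k)}\ge J^*\exp(-T\log A/k)$. Finally, $J(\pi_k)\ge(\Phi^{(k)})^{1/\alpha}$. □

### A.3 PROOF OF THEOREM 4.3

Fix a phase. Let $\Phi^{(i)}$ and $U_i\in[0,\Lambda]$ be the objective and the expected loss under $\nu^\circ$ after $i$ rounds of that phase. Theorem 4.1, the optimality of the exact fits and the training error bound give
$$\log\Phi^{(i+1)}\ge\log\Phi^{(i)}-\varepsilon. \tag{8}$$
Inequality (2) and the transfer error bound give
$$\log(J^\circ/\Phi^{(i)})\le U_i-U_{i+1}+\varepsilon. \tag{9}$$

For $k\ge K$, sum (9) over $i=k-K,\dots,k-1$. At least one of these indices satisfies
$$\log\Phi^{(i)}\ge\log J^\circ-\Lambda/K-\varepsilon.$$
Applying (8) at most $K$ times gives
$$\log\Phi^{(k)}\ge\log J^\circ-\Lambda/K-(K+1)\varepsilon\ge\log J^\circ-2. \tag{10}$$
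For $k<K$, (8) gives $\log\Phi^{(k)}\ge\log\Phi^{(0)}-1$.

At the start of the first phase, $w=p(\tau)\ge1/N$, so $\log\Phi^{(0)}\ge-\alpha\log N\ge-1$. Each later phase follows one that ended with (10). Since $\Phi_{2\alpha}\ge\Phi_\alpha^2$, it starts with $\log\Phi^{(0)}\ge2\log J^\circ-4$. Thus every round begins with $\log\Phi_\alpha\ge2\log J^\circ-5$. Only errors from earlier rounds were used, which proves (b).

In the last phase, $\Phi^{(i)}=J(\pi_i)$. The arithmetic–geometric mean inequality and (9) give
$$\frac1{K'}\sum_{i<K'}J(\pi_i)\ge\exp\left(\frac1{K'}\sum_{i<K'}\log\Phi^{(i)}\right)\ge J^\circ\exp(-\Lambda/K'-\varepsilon).$$
This proves (a). □

### A.4 PROOF OF LEMMA 4.4

For $\alpha\le\frac12$, Theorem 4.1 gives $\mathbb E_\beta w^{2\alpha}\le1$, which proves the first claim. Since $(x-B)_+\le x^2/(4B)$, capping the weights at $B$ removes mass at most $1/(4B)$. The probability of keeping a rollout is therefore at least
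$$\frac{\phi-1/(4B)}B\ge\frac{3\phi}{4B}.$$
The removed fraction of $\nu$ is at most $1/(4B\phi)$. Removing a fraction $f$ of a distribution and renormalizing changes it by at most $f$ in total variation.

For $\alpha=1$, we have $\nu=Pp\pi/J(\pi)$. This is the law of an episode conditioned on success, an event of probability $J(\pi)=\Phi_1$. □

### A.5 PROOF OF COROLLARY 4.5

Work on pairs $(\tau,g)$ with $P(\tau)p(g)r(\tau,g)>0$. The measure $P\beta q$ has mass one, and $Ppr\pi$ has mass $J(\pi)\le1$. The exact fit for the relabeler is $q^\nu=\nu(g\mid\tau)$, and (5) becomes
$$\nu(\tau,g)=\widetilde P(\tau)\beta^\nu(\tau)q^\nu(g\mid\tau)=\nu(g)\widetilde P_g(\tau)\pi^\nu(\tau\mid g).$$
The sum in (6) is now at most the expert's expected reward in $\widetilde P$, and so at most one. The inner sums in (7) remain probabilities. Initially $w=\mathbb E_{g\sim p}[r(\tau,g)]\ge1/N$. The last phase keeps a rollout with probability $J(\pi)$, and the kept pair has law $Ppr\pi/J(\pi)$. All other steps are unchanged. □

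## B PROOFS FOR SECTION 5

### B.1 PROOF OF THEOREM 5.1

Take the expert to be optimal. Every action probability used by the algorithm is at least $\gamma=\eta/(1+A\eta)$. Set
$$\Lambda=T\log(1/\gamma),\qquad K=\lceil\Lambda\rceil,\qquad K'=\lceil2\Lambda/\xi\rceil,\qquad \varepsilon=T(A+1)\eta.$$
Choose $\eta$ so that $\varepsilon\le\min\{\xi/2,1/(K+1)\}$. Since $\Lambda$ is logarithmic in $1/\eta$, we can take $1/\eta$ polynomial in $T,A$ and $1/\xi$. By Theorem 4.3, it suffices to bound both errors by $\varepsilon$ in every round.

**The exact fits depend only on the contexts.** Let $\sigma_i$ be the segment of the trajectory in stage $i$, including its endpoints. Write $P(\sigma)$, $\beta(\sigma)$ and $\pi(\sigma)$ for the products of factors within a segment. In $\pi(\sigma)$, the commanded waypoint is the segment's last state. Because $p$ is uniform,
$$\nu(\tau)\propto\prod_{i=1}^m u_i(\sigma_i),\qquad u_i(\sigma)=P(\sigma)\beta(\sigma)^{1-\alpha}\pi(\sigma)^\alpha.$$
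Given $y_{i-1}$, the segments from stage $i$ onward are independent of the earlier ones. Given all the waypoints, the segments are independent, and the law of $\sigma_i$ depends only on $(y_{i-1},y_i)$. Hence, on feasible trajectories, $\beta^\nu$ and $\pi^\nu$ depend only on their contexts.

**The expert's contexts are covered.** Define
$$M_i(y,y')=\sum_{\sigma:y\to y'}u_i(\sigma).$$
Hölder's inequality gives $M_i\le1$, since $\sum_{\sigma:y\to y'}P\beta\le1$ and $\sum_{\sigma:y\to y'}P\pi\le1$. The reachability assumption gives $\sum_{\sigma:y\to y'}P(\sigma)\ge\frac12$, so $M_i\ge\gamma^L/2$.

For a segment $\sigma$ from $y$ to $y'$, it follows that
$$\nu(\sigma_i=\sigma\mid y_{i-2},y_{i+1})=\frac{M_{i-1}(y_{i-2},y)\,u_i(\sigma)\,M_{i+1}(y',y_{i+1})}{\sum_{x,x'}M_{i-1}(y_{i-2},x)M_i(x,x')M_{i+1}(x',y_{i+1})}\ge\frac{\gamma^{3L}}{4S^2}P(\sigma).$$
In the first and last stages, omit the missing factors and conditioning variables, and fix $x=s_0$ when $i=1$. The same bound holds.

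On the other hand, $\nu^\circ(\sigma_i=\sigma)\le P(\sigma)/\theta$. Every relabeled context $z$ is a function of one segment, so
$$\nu^\circ(z)\le\kappa\,\nu(z),\qquad \kappa=\frac{4S^2}{\theta\gamma^{3L}}. \tag{11}$$

**Counting is accurate.** Each policy has at most $Z=S^{L+1}A^L$ feasible contexts at each time. Put
$$\zeta=\frac{\eta}{\kappa Z\log(1/\gamma)},$$
and call $z$ *frequent* if $\nu(z)\ge\zeta$. Suppose that the learner receives
$$n=O\big(\zeta^{-1}\eta^{-2}\log(RTZA/\delta)\big)$$
independent samples from $\nu$, with a sufficiently large constant. A trajectory contributes at most one sample to each context, because contexts include the time. By Chernoff's and Hoeffding's inequalities, with probability at least $1-\delta/(2R)$, every frequent context appears at least $n\zeta/2$ times and all its action frequencies are accurate to within $\eta$.

On this event, the logarithm of the ratio of the exact to the fitted action probability is at most $\log(1+A\eta)\le A\eta$ in frequent contexts. In the other contexts it is at most $\log(1/\gamma)$. By (11), at each time these other contexts have total probability at most $\kappa Z\zeta$ under either $\nu$ or $\nu^\circ$. Both errors are therefore at most
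$$T\big(A\eta+\kappa Z\zeta\log(1/\gamma)\big)=\varepsilon.$$

**The samples can be collected.** Set $\phi=\exp(-5)\theta^2$ and $B=Rn/(\delta\phi)$. Consider a round, and suppose that the error bounds held in all earlier rounds. Theorem 4.3(b) gives $\Phi_\alpha\ge\phi$.

By Lemma 4.4, the $n$ kept trajectories are within total variation $\delta/(4R)$ of independent samples from $\nu$. By Chernoff's inequality, a budget of $O((n+\log(R/\delta))B/\phi)$ episodes produces them except with probability $\delta/(4R)$. Stop the algorithm if this budget is exceeded. The round thus fails with probability at most $\delta/R$.

A union bound shows that all rounds succeed with probability at least $1-\delta$. Theorem 4.3(a) then gives success probability at least $\exp(-\xi)J^*\ge(1-\xi)J^*$. For fixed $L$, all the parameters and table sizes are polynomial in the stated quantities. □

### B.2 PROOF OF PROPOSITION 5.2

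(a) Suppose that the actions in the data are independent and uniform. Given the outcomes, the action at any step is the corresponding deterministic action with probability $2/3$ and the coin with probability $1/3$. The fitted policy therefore gets each bit right with probability $2/3+1/6=5/6$, independently across steps.

Averaged over a uniform goal, this policy again takes independent uniform actions. The data distribution never changes, so replay has no effect. Relabeling with intermediate states also has no effect, because those tuples have different goal and horizon inputs from the ones used in execution.

(b) Fix the method's randomness and the commanded goals. Consider the $n$ training episodes and one test episode that it would execute if every training episode failed. Averaged over the unknown permutations and the coins, each of these succeeds with probability $2^{-m}$. The actual test episode can succeed only if at least one of them succeeds. Apply a union bound. □

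### B.3 PROOF OF PROPOSITION 5.3

Index the environments by a secret $x\in\{0,1\}^m$. The first $m$ actions spell a word, which the state records. Each of the next $m$ actions produces one output bit. This bit equals the action if the word was $x$, and is an independent fair coin otherwise. The final state consists only of the output bits, and $p$ is uniform.

Spelling $x$ allows every goal to be reached with certainty. Under the uniform policy, the final state is uniform whether or not the word is $x$.

Choose $x$ uniformly. Couple the algorithm's run with a run in which all output bits are coins. The two agree until the algorithm spells $x$. In the second run, the $n$ training words and the test word are independent of $x$, so this happens with probability at most $(n+1)2^{-m}$. The test episode of the second run succeeds with probability $2^{-m}$. Adding the two probabilities proves the claim. □
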